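# THE LIMIT OF THE TRIGONOMETRIC SIEVE ESTIMATOR IN SEMIMARTINGALE REGRESSION AT FIXED SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

The integrated sieve estimator for Aalen's semimartingale regression model is studied as the dimension of the sieve increases and the data are held fixed. For the trigonometric sieve it is shown to converge, provided the Gram matrix of the covariates is a semimartingale bounded away from singularity and there are no fixed jump times. In general the limit is not Aalen's estimator. It is a Stratonovich-type integral whose jumps involve a matrix geometric mean. For survival data with bounded nonrandom covariates, under mild regularity and nondegeneracy conditions, no orthonormal basis recovers Aalen's estimator in mean square. For iid subjects, under semimartingale, moment and rank conditions, the integrated trigonometric estimator is asymptotically normal whenever the dimension grows at least as fast as the sample size.

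## 1. Introduction.

In the regression model of Aalen (1980) the states of $n$ subjects form a vector process

$$X(t)=X(0)+\int_0^tY(s)\alpha(s)\,ds+M(t),\qquad t\in[0,1].\tag{1.1}$$

Here $Y$ is a predictable $n\times p$ matrix of covariates, $M$ is a square integrable martingale and $\alpha\in L^2([0,1];\mathbb R^p)$ is unknown. Put $Z(t)=\int_0^tY'\,dX$. Aalen estimated $A(t)=\int_0^t\alpha(s)\,ds$ by applying least squares at each instant, which gives the Itô integral

$$\hat A(t)=\int_0^t(Y'Y)^{-1}\,dZ.\tag{1.2}$$

McKeague (1986), following Grenander (1981) and Nguyen and Pham (1982), applied least squares over the span of $d$ basis functions for each covariate. He proved that the resulting estimator $\hat\alpha_d$ is $L^2$ consistent if $d\to\infty$ and $d=o(n)$. Later work, such as McKeague (1988) on histogram sieves and Comte and Genon-Catalot (2020) on projection estimators of a drift, also ties the dimension to the sample size.

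We ask what becomes of $\hat A_d(t)=\int_0^t\hat\alpha_d(s)\,ds$ when the sieve is removed, that is, when $d\to\infty$ with $n$ fixed. The normal equations formally turn into (1.2), so one expects to recover Aalen's estimator. In general this is false. For ordinary censored data, a failure among $r\ge2$ subjects at risk contributes $1/r$ to (1.2). With the trigonometric sieve its contribution tends to $\{r(r-1)\}^{-1/2}$. We find the limit for this sieve when $Y'Y$ is a nonsingular semimartingale, and show for survival data that the discrepancy persists in mean square under every basis.

The closest earlier results concern the approximation of stochastic integrals. Ogawa (1985) showed that expanding Brownian motion in a suitable basis, such as the trigonometric one, gives the Stratonovich integral of a continuous quasimartingale. Majer and Mancino (1997) showed that not every basis is suitable. In our problem integrand and integrator may jump together, and the approximation is nonlinear because a projected Gram matrix is inverted. Approximations of Wong–Zakai type do cover jumps and lead to the Marcus integral (Kurtz, Pardoux and Protter, 1995; Liu and Han, 2019). For the failure above, the Marcus rule gives $\log\{r/(r-1)\}$, so the sieve obeys a different rule.

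Section 2 contains the results, Section 3 gives examples, and Section 4 gives the proofs.

## 2. The limit of the estimator.

We work with one filtration, common to all subjects, which satisfies the usual conditions. Semimartingales are right-continuous with left limits. We write $\Delta$ for a jump, $[\cdot,\cdot]$ for quadratic covariation (started at 0) and $[\cdot,\cdot]^c$ for its continuous part.

Given complete orthonormal sequences $(\phi_{jr},r\ge1)$ in $L^2[0,1]$, $j=1,\dots,p$, let $V_d$ consist of the $\mathbb R^p$-valued functions whose $j$th component lies in $\operatorname{span}\{\phi_{jr},r\le d\}$. McKeague's estimator is the element $\hat\alpha_d$ of $V_d$ satisfying

$$\int_0^1v'Y'Y\hat\alpha_d\,ds=\int_0^1v'\,dZ\qquad\text{for all nonrandom }v\in V_d.\tag{2.1}$$

For the *trigonometric sieve*, $d=2m+1$ and each component is a trigonometric polynomial of period 1 and degree at most $m$.

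The geometric mean of two positive definite matrices (Pusz and Woronowicz, 1975) is

$$a\,\#\,b=a^{1/2}\big(a^{-1/2}ba^{-1/2}\big)^{1/2}a^{1/2}.$$

It commutes with the transformations $a\mapsto\Lambda'a\Lambda$ for invertible $\Lambda$. Let $G$ be the right-continuous version of $Y'Y$ given by (A1) below. Let $\Omega_0$ be the event that the smallest eigenvalue of $G$ is bounded away from zero on $[0,1]$.

**THEOREM 2.1.** *Use the trigonometric sieve, assume* (A1) *and* (A2), *and fix $n$ and $t$. As $d\to\infty$, $\hat A_d(t)$ converges in probability on $\Omega_0$ to*

$$A^{\#}(t)=\hat A(t)+\tfrac12[G^{-1},Z]^c_t+\sum_{s\le t}\Big\{\big(G(s-)\,\#\,G(s)\big)^{-1}-G(s-)^{-1}\Big\}\Delta Z(s).\tag{2.2}$$

*The series converges absolutely. Moreover, $\hat A_d(t)\to A^\#(t)$ for every path in $\Omega_0$ on which $G$ has bounded variation and $Z$ is a step function with no jump at $t$ or* 1.

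The $j$th component of $[G^{-1},Z]^c$ is $\sum_k[(G^{-1})_{jk},Z_k]^c$.

ASSUMPTIONS.

(A1) There is a symmetric matrix semimartingale $G$ such that $Y(s)'Y(s)=G(s-)$ for $0<s\le1$.

(A2) $P(\Delta Z(s)\ne0)=0$ for each $s$.

The next result allows arbitrary bases, which may differ between covariates. It concerns the following *survival model*. The lifetimes $T_1,\dots,T_n$ are independent and $X_i(s)=I(T_i\le s)$. The $i$th row of $Y(s)$ is $y_i(s)'I(s\le T_i)$, where $y_i$ is a bounded nonrandom Borel function. The hazards $y_i'\alpha$ are bounded and continuous almost everywhere. Censoring at a given time is expressed by setting $y_i=0$ after that time.

Fix $t$ and $c\in\mathbb R^p$. For given $Y'Y$ both estimators are linear in $Z=\sum_i\int y_i\,dX_i$. Thus

$$c'\hat A_d(t)=\sum_iw_{di},\qquad c'\hat A(t)=\sum_iw_i,$$

where $w_{di}$ and $w_i$ are the contributions of the failure of subject $i$. Let $\ell_i$ be the leverage $y_i'(Y'Y)^{-1}y_i$ at time $T_i$. All three quantities are zero if $T_i>1$. Put $\mathscr G_i=\sigma(T_j,j\ne i)$. Let $\Omega_i\in\mathscr G_i$ be the event that $Y'Y$, computed without subject $i$, has smallest eigenvalue bounded away from zero.

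**THEOREM 2.2.** *In the survival model the following hold for every choice of bases.*

(a) *For each $s\in[0,1]$, almost surely on $\Omega_i$,*

$$E\big[w_{di}^2\,I(T_i\le s)\mid\mathscr G_i\big]\to E\Big[\frac{w_i^2}{1-\ell_i}\,I(T_i\le s)\Bigm|\mathscr G_i\Big],\qquad\text{as }d\to\infty.$$

(b) *If $w_{di}$ converges in mean square on an event $B\in\mathscr G_i$ with $B\subset\Omega_i$, then its limit has absolute value $|w_i|(1-\ell_i)^{-1/2}$ on $B$.*

(c) *Let $B$ be the event that no subject other than $i$ fails in $[0,1]$. If $B\subset\Omega_i$ and $P(B\cap\{w_i\ne0\})>0$, then*

$$\liminf_{d\to\infty}E\big[\{c'\hat A_d(t)-c'\hat A(t)\}^2I_B\big]>0.$$

Finally we let $n\to\infty$. Suppose that the subjects and their histories are iid and that these histories generate the filtration. Write $Y_i'$ for the $i$th row of $Y$. Off $\Omega_0$ the estimators may be defined arbitrarily.

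**THEOREM 2.3.** *Use the trigonometric sieve and assume* (A3)–(A5). *If $\liminf d_n/n>0$, then for each $t$,*

$$n^{1/2}\{\hat A_{d_n}(t)-\hat A(t)\}\to_p0,$$

*and $n^{1/2}\{\hat A_{d_n}(t)-A(t)\}$ is asymptotically normal with mean zero and covariance $E\int_0^t\Gamma^{-1}Y_1Y_1'\Gamma^{-1}\,d\langle M_1\rangle$.*

ASSUMPTIONS.

(A3) $Y_i(s)Y_i(s)'=G_i(s-)$, where $G_i(s)=G_i(0)+\int_0^s\beta_i(x)\,dx+L_i(s)$ is symmetric, $\beta_i$ is predictable, $E|G_i(0)|+E\int_0^1|\beta_i|\,dx<\infty$, and $L_i$ is a square integrable martingale.

(A4) $\Gamma(s)=EG_1(s)$ is positive definite for each $s\in[0,1]$.

(A5) The function $s\mapsto E\int_0^s|Y_1|^2\,d\langle M_1\rangle$ is Lipschitz.

REMARKS.

(i) Theorem 2.1 allows infinitely many jumps and singular characteristics. Its proof uses no moment conditions.

(ii) Theorem 2.3 places no upper bound on $d_n$ and no smoothness condition on $\alpha$. Thus, for fixed $p$, the corrections in (2.2) do not affect the first order asymptotics.

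(iii) Theorem 2.2 rules out convergence to Aalen's estimator in mean square. It leaves open whether a sufficiently irregular basis could give such convergence in probability.

## 3. Examples.

Throughout this section we work on $\Omega_0$.

**3.1. Diffusion processes.** Let $dX_i=\alpha(s)b(X_i)\,ds+\sigma(s,X_i)\,dW_i$, where the $W_i$ are independent Wiener processes and $b$ is a $C^2$ function with derivative $b_x$. Then $G=\sum_ib^2(X_i)$, and Itô's formula gives

$$A^\#(t)=\hat A(t)-\int_0^tG(s)^{-2}\sum_ib^2(X_i)\,b_x(X_i)\,\sigma^2(s,X_i)\,ds.$$

The correction vanishes in Grenander's example $b=1$. In the model of Nguyen and Pham, where $b(x)=x$ and $\sigma=1$, it equals $-\int_0^t\{\sum_iX_i^2(s)\}^{-1}ds$.

**3.2. Survival data.** In the survival model let the $y_i$ be left-continuous and of bounded variation. Almost surely, at each failure time $\Delta Z=y_i$ and $\Delta G=-y_iy_i'$. The vector $z=G(T_i-)^{-1/2}y_i(T_i)$ satisfies $|z|^2=\ell_i$, so $(I-zz')^{-1/2}z=(1-\ell_i)^{-1/2}z$. Hence, almost surely,

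$$\hat A_d(t)\to\sum_{T_i\le t}\frac{\Delta\hat A(T_i)}{\sqrt{1-\ell_i}}.$$

Each of Aalen's increments is multiplied by the factor used to standardize residuals in linear regression. The leverages of the subjects at risk sum to $p$, so the factor matters when $p$ is comparable with the size of the risk set.

For ordinary censored data, $p=1$ and $\ell_i=1/r_i$, where $r_i$ is the number at risk at $T_i$. The squared increments $1/\{r_i(r_i-1)\}$ are the terms of Greenwood's formula. By Theorem 2.2(a), every basis reproduces these terms in conditional mean.

**3.3. The Haar sieve.** Take ordinary censored data and the Haar basis with $d=2^k$. On each dyadic cell $\hat\alpha_d$ is the number of failures divided by the time at risk. Almost surely, for large $k$, a cell containing a failure contains no other failure or censoring time and does not contain $t$. Then

$$\hat A_{2^k}(t)=\sum_{T_i\le t}\frac1{r_i-1+\operatorname{frac}(2^kT_i)}.$$

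By Borel's normal number theorem the fractional parts are almost surely equidistributed. Therefore

$$\frac1j\sum_{k=1}^j\hat A_{2^k}(t)\to\sum_{T_i\le t}\log\frac{r_i}{r_i-1}\qquad\text{a.s., as }j\to\infty.$$

The limit is minus the logarithm of the Kaplan–Meier estimator, and it differs from $A^\#(t)$ once a failure has occurred. Since $\hat A_{2^k}(t)$ is eventually bounded by $n$, any limit in probability would be shared by these averages. So Theorem 2.1 does not extend to all bases.

**3.4. A single subject.** Let $n=p=1$ and $Y(s)=C(s-)$, where $C$ is a positive semimartingale. Under (A2) the continuous and jump corrections in (2.2) combine to give

$$A^\#(t)=\int_0^t\frac{dX(s)}{C(s-)}+[1/C,X]_t.$$

Thus Aalen's estimator is the forward integral of $1/C$, while the sieve converges to the backward integral.

## 4. Proofs.

Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$ on $[0,1]$. Let $\Pi$ be the orthogonal projection onto $V_d$, and put $Q=I-\Pi$. The letter $K$ denotes constants that do not depend on $d$. Fix $c\in\mathbb R^p$ and put $h=cI_{[0,t)}$.

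Let $G$ be any measurable symmetric matrix function with

$$\lambda^{-1}I\le G(s)\le\lambda I,\qquad s\in[0,1].\tag{4.1}$$

Define $Rf\in V_d$ by $\Pi(GRf)=\Pi f$. Then $R$ is self-adjoint, and $Rf$ is the projection of $G^{-1}f$ onto $V_d$ for the inner product $(\cdot,G\,\cdot)$. Comparing $Rf$ with $\Pi G^{-1}f$ in that inner product, and using the identity

$$(f,G^{-1}g)-(f,Rg)=\big(G^{-1}f-Rf,\;G(G^{-1}g-Rg)\big),$$

we obtain

$$\|Rf-G^{-1}f\|\le\lambda\|QG^{-1}f\|,\tag{4.2}$$

$$|(f,Rg)-(f,G^{-1}g)|\le\lambda\|QG^{-1}f\|\,\|QG^{-1}g\|.\tag{4.3}$$

These are the Céa and Aubin–Nitsche estimates for Galerkin approximations; see Ciarlet (1978).

For the trigonometric sieve put $e_k(s)=e^{2\pi iks}$. For any semimartingale $Z$ define

$$z_k=\int_0^1e_{-k}\,dZ,\qquad\dot Z_d=\sum_{|k|\le m}z_ke_k.$$

Equation (2.1) says that $\hat\alpha_d=R\dot Z_d$, so $c'\hat A_d(t)=(h,R\dot Z_d)$. We derive Theorem 2.1 from two lemmas, the first of which is deterministic.

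**LEMMA 4.1.** *Suppose that $G$ satisfies* (4.1) *and has one-sided limits $G_-$ and $G_+$ at a point $T\in(0,1)$, $T\ne t$. Along any sequence $d\to\infty$ on which $d\|QG^{-1}h\|^2$ is bounded,*

$$(Rh)(T)\to(G_-\,\#\,G_+)^{-1}h(T).$$

**LEMMA 4.2.** *Let $u$, $F$ and $Z$ be real semimartingales with $\Delta Z(1)=0$ a.s. Then*

(i) $d^{1/2}\|Qu\|=O_p(1)$;

(ii) $(u,\dot Z_d)\to_p\int_0^1u(s-)\,dZ(s)+\tfrac12[u,Z]_1$;

(iii) $d^{-1}\|Q(F\dot Z_d)\|^2\le\tfrac14\sum_s\{\Delta F(s)\Delta Z(s)\}^2+o_p(1)$.

Part (ii) is a version for general semimartingales of Ogawa's theorem.

PROOF OF THEOREM 2.1. For $\lambda>2$ choose a smooth map $\psi$ on the symmetric matrices whose values satisfy (4.1) and which fixes every matrix with eigenvalues in $[2/\lambda,\lambda/2]$. One may take $\psi(a)=\chi(a)a+(1-\chi(a))I$ for a cutoff function $\chi$. The events on which the eigenvalues of $G$ stay in $[2/\lambda,\lambda/2]$ increase to $\Omega_0$. On each of them $\psi(G)=G$. By the local character of stochastic integrals and brackets, this substitution defines (1.2) and (2.2) consistently on $\Omega_0$. The argument below applies to any pair of semimartingales $G$, $Z$ satisfying (4.1) and (A2), so we may assume (4.1).

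Let $\delta(s)$ be the matrix in braces in (2.2). The geometric mean is smooth, so $|\delta(s)|\le K|\Delta G(s)|$. Since $\sum|\Delta G||\Delta Z|<\infty$, the series in (2.2) converges absolutely.

Put $u=G^{-1}h$, which is a semimartingale. For $\varepsilon>0$ write $Z=J+Z^\varepsilon$, where $J$ is the sum of the finitely many jumps with $|\Delta Z|>\varepsilon$. By (A2), almost surely none of them occurs at $t$ or 1. We claim that

$$(h,R\dot J_d)=\sum_s(Rh)(s)'\Delta J(s)\to_p\sum_{s<t}c'\big(G(s-)\,\#\,G(s)\big)^{-1}\Delta J(s).\tag{4.4}$$

By Lemma 4.1, the difference between the two sums, multiplied by $I(d\|Qu\|^2\le K)$, tends to zero almost surely for each $K$. Lemma 4.2(i) then gives (4.4).

If $G$ has bounded variation, the $k$th Fourier coefficient of $u$ is $O(1/|k|)$, so $d\|Qu\|^2$ is bounded. Applying Lemma 4.1 with $J=Z$ proves the pathwise assertion.

For the remainder $Z^\varepsilon$, (4.3) and Lemma 4.2(iii), applied entry by entry, give

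$$\big|(h,R\dot Z^\varepsilon_d)-(u,\dot Z^\varepsilon_d)\big|\le\lambda\|Qu\|\,\|Q(G^{-1}\dot Z^\varepsilon_d)\|\le K\eta_\varepsilon\,d^{1/2}\|Qu\|+o_p(1),$$

where $\eta_\varepsilon^2=\sum|\Delta Z^\varepsilon|^2$ and $K$ depends only on $p$ and $\lambda$. Lemma 4.2(ii) gives the limit of $(u,\dot Z_d^\varepsilon)$. Adding this limit to that in (4.4), we obtain $c'A^\#(t)+\zeta_\varepsilon$, where

$$\zeta_\varepsilon=\sum_{s<t}c'\big\{\tfrac12\Delta(G^{-1})(s)-\delta(s)\big\}\Delta Z^\varepsilon(s).$$

Thus, for each $\varepsilon$,

$$|c'\hat A_d(t)-c'A^\#(t)|\le|\zeta_\varepsilon|+K\eta_\varepsilon\,d^{1/2}\|Qu\|+o_p(1).$$

Both $\zeta_\varepsilon$ and $\eta_\varepsilon$ tend to zero almost surely as $\varepsilon\to0$, and $d^{1/2}\|Qu\|$ is tight. Let $d\to\infty$ and then $\varepsilon\to0$. □

PROOF OF LEMMA 4.1. We magnify time near $T$ and solve the limiting problem on the line.

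Say that a tempered distribution is *band-limited* if its Fourier transform, with kernel $e^{-2\pi ix\xi}$, is supported in $[-\frac12,\frac12]$. Let $\mathscr B$ be the closed subspace of band-limited functions in $L^2(\mathbb R)$. Point evaluation is continuous on $\mathscr B$, and $\mathscr B$ is closed under differentiation.

Extend $G$, $u=G^{-1}h$ and $Rh$ periodically, and set

$$H_d(x)=G(T+x/d),\qquad S_d(x)=u(T+x/d),\qquad U_d(x)=(Rh)(T+x/d).$$

Then $H_d\to H$ and $S_d\to S$ boundedly for $x\ne0$, where $H(x)=G_\pm$ and $S(x)=G_\pm^{-1}h(T)$ for $\pm x>0$. By (4.2), the integral of $|U_d-S_d|^2$ over any interval of length $d$ is at most $\lambda^2d\|Qu\|^2\le K$.

Every subsequence therefore has a further subsequence along which $U_d-S_d$ converges, weakly in $L^2$ on bounded intervals, to an element of $L^2(\mathbb R)$. Call this element $U-S$. The same bound controls the tails of integrals against Schwartz functions. Hence $U_d\to U$ and $H_d(U_d-S_d)\to H(U-S)$ as tempered distributions.

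The frequencies of $U_d$ are $k/d$ with $|k|\le m$, and they lie in $(-\frac12,\frac12)$. Since $\Pi\{G(Rh-u)\}=0$, the frequencies of $H_d(U_d-S_d)$ lie outside this interval. Therefore

$$U\text{ is band-limited},\qquad U-S\in L^2(\mathbb R),\qquad H(U-S)\perp\mathscr B.\tag{4.5}$$

Let $\rho$ be a Schwartz function whose Fourier transform equals 1 near $[-\frac12,\frac12]$. Then

$$(Rh)(T)=(\rho*U_d)(0)\to(\rho*U)(0)=U(0).$$

It remains to show that (4.5) determines $U$ and to compute $U(0)$.

Let $\tau$ be a real band-limited Schwartz function with integral 1, so that $S-\tau*S\in L^2(\mathbb R)$. Then (4.5) holds exactly when $U=\tau*S+v$, where $v$ is the projection of $S-\tau*S$ onto $\mathscr B$ for the inner product weighted by $H$. So there is a unique solution. For fixed $S$, the value $U(0)$ depends continuously on $G_\pm$.

Consider first the scalar case with $G_-=1$, $G_+=\mu>0$ and $S=I_{[0,\infty)}$. Write $\theta(\mu)=U(0)$. The derivative $U_x=\tau+v_x$ belongs to $\mathscr B$, so we may test (4.5) against it, as in Rellich's identity. On each half-line $U-S$ is square integrable with square integrable derivative $U_x$. Hence

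$$0=\int_{-\infty}^0UU_x\,dx+\mu\int_0^\infty(U-1)U_x\,dx=\tfrac12\theta^2-\tfrac12\mu(1-\theta)^2.$$

This shows that $\theta$ never equals 0 or 1 and that $\theta(1)=\frac12$. By continuity $0<\theta<1$ for all $\mu$, and so $\theta=\sqrt\mu/(1+\sqrt\mu)$. A constant $S$ gives $U=S$. By linearity, if $S$ equals $a$ on the left and $a/\mu$ on the right, then

$$U(0)=a+\theta\,(a/\mu-a)=a/\sqrt\mu.\tag{4.6}$$

In general choose $\Lambda$ such that $\Lambda'G_-\Lambda=I$ and $\Lambda'G_+\Lambda=\operatorname{diag}(\mu_j)$. Then $\Lambda^{-1}U$ solves (4.5) for $\Lambda'H\Lambda$ and $\Lambda^{-1}S$, and this problem splits into $p$ scalar ones. The $j$th component of $\Lambda^{-1}S$ equals $a_j$ on the left and $a_j/\mu_j$ on the right, where $a=\Lambda'h(T)$. By (4.6),

$$U(0)=\Lambda\operatorname{diag}(\mu_j^{-1/2})\Lambda'h(T)=(G_-\,\#\,G_+)^{-1}h(T).\qquad\square$$

For Lemma 4.2 we need a convergence theorem for double integrals. Let $v_q(f)$ be the supremum of $(\sum|f(s_j)-f(s_{j-1})|^q)^{1/q}$ over partitions of $[0,1]$. If $k(s,x)=\sum_ra_r(s)b_r(x)$ is a finite sum of products of $C^1$ functions, put

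$$\iint k\,du\,dZ=\sum_r\int_0^1a_r\,du\int_0^1b_r\,dZ.$$

**LEMMA 4.3.** *Let $u$ and $Z$ be as in Lemma* 4.2. *Let $k_d$ be kernels of this form for which $|k_d|$, $v_{4/3}(k_d(s,\cdot))$ and $v_{4/3}(k_d(\cdot,x))$ are uniformly bounded. Suppose that, for a constant $\gamma$ and a function $g$,*

$$k_d(s,x)\to\gamma I(s<x)+g(x)I(s=x),\qquad0<s\le1,\ 0<x<1.$$

*Then*

$$\iint k_d\,du\,dZ\to_p\gamma\int_0^1\{u(x-)-u(0)\}\,dZ(x)+\int_0^1g\,d[u,Z].$$

PROOF. By the product formula the double integral equals

$$\int_0^1\Big\{\int_{(0,x)}k_d(s,x)\,du(s)\Big\}dZ(x)+\int_0^1\Big\{\int_{(0,s)}k_d(s,x)\,dZ(x)\Big\}du(s)+\int_0^1k_d(x,x)\,d[u,Z]_x.$$

The point $x=1$ contributes nothing because $\Delta Z(1)=0$. The last term converges by bounded convergence.

The inner integrals are pathwise Stieltjes integrals, by integration by parts. We use two known facts. First, semimartingale paths have $v_q<\infty$ for every $q>2$ (Lépingle, 1976). Second, for continuous $k$,

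$$\Big|\int k\,df\Big|\le K\{\sup|k|+v_{4/3}(k)\}\,v_3(f)\tag{4.7}$$

(Young, 1936).

Fix a path and $x\in(0,1)$. Let $f$ equal $u$ on $[0,x)$ and $u(x-)$ on $[x,1]$. Sampling $f$ along suitable partitions of $[0,x)$ gives step functions $f_j$, with jumps only in $(0,x)$, such that $f_j\to f$ uniformly and $v_{5/2}(f_j)\le v_{5/2}(f)$. Then

$$v_3(f-f_j)^3\le(2\sup|f-f_j|)^{1/2}\{2v_{5/2}(f)\}^{5/2}\to0.$$

For each $j$ we have $\int k_d(s,x)\,df_j(s)\to\gamma\{f_j(1)-f_j(0)\}$. By (4.7), the first inner integral therefore tends to $\gamma\{u(x-)-u(0)\}$. The same argument shows that the second inner integral tends to 0 for every $s\in(0,1]$.

By (4.7) again, the inner integrals are bounded by constant multiples of the 3-variations of $u$ on $[0,x)$ and of $Z$ on $[0,s)$, respectively. These bounds are finite, adapted, nondecreasing and left-continuous, so they are predictable and locally bounded. The dominated convergence theorem for stochastic integrals (Jacod and Shiryaev, 2003, Theorem I.4.31) completes the proof. □

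PROOF OF LEMMA 4.2. (i) For $k\ne0$, the $k$th Fourier coefficient of $u$ is $(2\pi ik)^{-1}\int_0^1(e_{-k}-1)\,du$. Write $u$ as the sum of a process of finite variation and a locally square integrable martingale. The first part contributes $O(1/|k|)$ on each path. After stopping, the second contributes a term with second moment at most $K/k^2$. Summing squares over $|k|>m$ gives (i).

(ii) Let $D(x)=\sum_{|k|\le m}e_k(x)=\sin(\pi dx)/\sin(\pi x)$ and $\Phi(x)=\int_0^xD$. Each of the functions $f=D/d$ and $f=\Phi-\frac12$ satisfies

$$|f(x)|+d^{-1}|f_x(x)|\le K/(1+xd),\qquad0\le x\le\tfrac12.\tag{4.8}$$

For $\Phi-\frac12=-\int_x^{1/2}D$ this follows from the second mean value theorem.

Divide $[0,\frac12]$ into cells at the points $j/d$, and consider any partition. By (4.8), the increments lying within the $j$th cell contribute at most $K(1+j)^{-4/3}$ to the sum defining $v_{4/3}(f)^{4/3}$. At most one increment starts in that cell and ends beyond it, and it obeys the same bound. These bounds are summable in $j$. By symmetry and periodicity of $D$, both $D/d$ and $\Phi$ are bounded and have bounded $4/3$-variation on $[-1,1]$, uniformly in $d$. Also $\Phi(x)\to\frac12\operatorname{sgn}x$ for $|x|<1$.

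Integration by parts gives

$$(u,\dot Z_d)=u(0)z_0+\iint k_d\,du\,dZ,\qquad k_d(s,x)=\sum_{|k|\le m}e_{-k}(x)\int_s^1e_k=\Phi(1-x)-\Phi(s-x).$$

Lemma 4.3 applies with $\gamma=1$ and $g=\frac12$, and (ii) follows.

(iii) We begin with a convolution identity of the kind used by Malliavin and Mancino (2002). The $z_k$ are integrals of uniformly bounded functions, so they form a tight family. Hence, for each integer $l$,

$$\frac1d\int_0^1e_l\dot Z_d^2\,dx=\frac1d\sum_{|k|\le m}z_kz_{-k-l}+o_p(1)\to_p\int_0^1e_l\,d[Z,Z].$$

The last step is Lemma 4.3 with $u=Z$, $k_d(s,x)=e_l(x)D(x-s)/d$, $\gamma=0$ and $g=e_l$.

It suffices to prove (iii) almost surely along a further subsequence of any given subsequence. Choose it so that, almost surely:

- the measures $d^{-1}\dot Z_d^2\,dx$ converge weakly on the circle to $d[Z,Z]$;
- $d^{-1}\sum_{m-j<|k|\le m}|z_k|^2\to0$ for every $j$.

Fix such a path, and let $F_j$ be the Fejér mean of degree $j$ of $F$. Only the coefficients $z_k$ with $|k|>m-j$ enter $Q(F_j\dot Z_d)$, so $\|Q(F_j\dot Z_d)\|^2=o(d)$. The function $g_j(x)=\max_\pm\{F(x\pm)-F_j(x)\}^2$ is bounded and upper semicontinuous on the circle. Therefore

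$$\limsup_dd^{-1}\|Q(F\dot Z_d)\|^2\le\limsup_dd^{-1}\int g_j\dot Z_d^2\,dx\le\int g_j\,d[Z,Z].$$

By Fejér's theorem, $g_j\to\frac14(\Delta F)^2$ boundedly on $(0,1)$. The measure $d[Z,Z]$ has no mass at the endpoints, so letting $j\to\infty$ proves (iii). □

PROOF OF THEOREM 2.2. Condition on the lifetimes $T_j$, $j\ne i$, within $\Omega_i$, and write $y=y_i$. When $T_i=s$, the Gram function is

$$G^s(x)=G^0(x)+y(x)y(x)'I(0<x\le s)\qquad\text{for a.e. }x,$$

where $G^0$ is the contribution of the other subjects. These functions satisfy (4.1) with a common $\lambda$. Let $R_s$ be the corresponding operator. Let $w_d(s)$, $w(s)$ and $\ell(s)$ be the values of $w_{di}$, $w_i$ and $\ell_i$ when $T_i=s$.

Take a basis $(v_k)$ of $V_d$. Define a matrix $a(s)$ and vectors $g$ and $\xi(s)$ by

$$a_{kl}(s)=(v_k,G^sv_l),\qquad g_k=(v_k,h),\qquad\xi_k(s)=y(s)'v_k(s).$$

Then $(h,R_sh)=g'a(s)^{-1}g$ and $w_d(s)=g'a(s)^{-1}\xi(s)$. The matrix $a$ is absolutely continuous with derivative $\xi\xi'$. Differentiating its inverse, as in recursive least squares, shows that $(h,R_sh)$ has derivative $-w_d(s)^2$. Thus, for every basis and every $d$,

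$$\int_0^sw_d(x)^2\,dx=(h,R_0h)-(h,R_sh).$$

By (4.3) and completeness of the bases, the right side tends to

$$\int_0^sh'\big\{(G^0)^{-1}-(G^0+yy')^{-1}\big\}h\,dx=\int_0^s\frac{w(x)^2}{1-\ell(x)}\,dx,$$

where we used the Sherman–Morrison formula. So the measures $w_d^2\,dx$ converge weakly to an absolutely continuous limit. The density of $T_i$, restricted to $[0,s]$, is bounded and continuous almost everywhere. Integrating it against these measures proves (a).

In (b), the limit $\tilde w$ is a function of the lifetimes and vanishes when $T_i>1$. Also $w_{di}^2\to\tilde w^2$ in $L^1$ on $B$. By (a), $\tilde w^2$ and $w_i^2/(1-\ell_i)$ have the same conditional integral over $\{T_i\le s\}$ for every rational $s$. They therefore agree almost surely on $B$.

On the event $B$ in (c), the two estimators reduce to $w_{di}$ and $w_i$, and the conditional expectations in (a) are constants. Hence

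$$E[w_{di}^2I_B]\to E[w_i^2(1-\ell_i)^{-1}I_B]>E[w_i^2I_B],$$

since $w_i\ne0$ implies $\ell_i>0$. The triangle inequality in $L^2$ gives (c). □

PROOF OF THEOREM 2.3. Let $\mathscr S$ be the space of semimartingales with the topology of Émery (1979). It is a complete metrizable topological vector space on which $C^2$ functions act continuously. Convergence in $\mathscr S$ implies uniform convergence in probability. It is implied by $L^2$ convergence of martingales and by convergence in expected total variation.

Put $\bar G=n^{-1}\sum_{i\le n}G_i$. The law of large numbers and dominated convergence, applied to the three terms in (A3), give $\bar G\to\Gamma$ in $\mathscr S$. The function $\Gamma$ is continuous and positive definite. We may therefore choose $\psi$, as in the proof of Theorem 2.1, equal to the identity near the range of $\Gamma$. Then $\tilde G=\psi(\bar G)$ coincides with $\bar G$ with probability tending to 1, and

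$$u_n=\tilde G^{-1}h\to u_0=\Gamma^{-1}h\qquad\text{in }\mathscr S.$$

Let $N=n^{-1/2}\sum_{i\le n}\int Y_i\,dM_i$. By independence and (A5), for nonrandom scalar $f$ and uniformly in $n$,

$$E\Big|\int_0^1f\,dN\Big|^2\le K\|f\|^2.\tag{4.9}$$

Form $R$ from $\tilde G$ and write $d=d_n$. When $\tilde G=\bar G$,

$$\begin{aligned}n^{1/2}c'\{\hat A_d(t)-A(t)\}={}&n^{1/2}\{(h,R\tilde G\alpha)-(h,\alpha)\}+\{(h,R\dot N_d)-(u_n,\dot N_d)\}\\&+(u_n-u_0,\dot N_d)+\int_0^1(\Pi u_0)'\,dN.\end{aligned}\tag{4.10}$$

We show that the first three terms are $o_p(1)$. The tool is the Banach–Steinhaus theorem (Rudin, 1991, Theorems 2.4 and 2.6). It states that a pointwise bounded family of continuous linear maps, from a complete metrizable topological vector space to a topological vector space, is equicontinuous and uniformly bounded on bounded sets. Here the range carries convergence in probability.

*The third term.* Let $\mathscr M$ be the Hilbert space of square integrable martingales with no jump at 1. By Lemma 4.2(ii), $(v,\dot L_d)$ is tight in $d$ for each $v\in\mathscr S$ and $L\in\mathscr M$. Applying Banach–Steinhaus in $L$ shows that this tightness is uniform over bounded subsets of $\mathscr M$. Applying it in $v$ then shows that the maps $v\mapsto(v,\dot L_d)$ are equicontinuous, for all $d$ and all $L$ in a bounded set. By (4.9) the martingales $N$ form a bounded subset of $\mathscr M$. Hence $(u_n-u_0,\dot N_d)\to_p0$.

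*The first term.* By Lemma 4.2(i), the maps $v\mapsto d^{1/2}Qv$ are likewise equicontinuous. Therefore

$$d^{1/2}\|Qu_n\|\le d^{1/2}\|Qu_0\|+o_p(1)=O_p(1).\tag{4.11}$$

By (4.3), the first term is at most $\lambda n^{1/2}\|Qu_n\|\,\|Q\alpha\|$ in absolute value. This is $o_p(1)$ because $n=O(d)$ and $\|Q\alpha\|\to0$.

*The second term.* By (4.3) and (4.11), it suffices to show that $\|Q(\tilde G^{-1}\dot N_d)\|=o_p(d^{1/2})$. By (4.9), $E\|\dot N_d\|^2\le Kd$, so we may replace $\tilde G^{-1}$ by its uniform limit $\Gamma^{-1}$. Let $f$ be an entry of $\Gamma^{-1}$, with Fourier coefficients $f_l$. Then (4.9) and dominated convergence give

$$E\|Q(f\dot N_d)\|^2\le K\sum_{|j|>m}\sum_{|k|\le m}|f_{j-k}|^2=K\sum_l\min(|l|,d)\,|f_l|^2=o(d).$$

By (4.9), the last term of (4.10) equals $\int_0^tc'\Gamma^{-1}\,dN+o_p(1)$. For Aalen's estimator, when $\tilde G=\bar G$,

$$n^{1/2}c'\{\hat A(t)-A(t)\}=\int_0^1u_n(s-)'\,dN(s).$$

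This has the same expansion by Lenglart's inequality, since $u_n\to u_0$ uniformly in probability and $E|N(1)|^2\le K$. The central limit theorem for iid vectors, applied to $\int_0^t\Gamma^{-1}\,dN$, completes the proof. □
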